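# Many Classes Are Not Enough: Limits of the Block-Diagonal Hessian Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Zhang, Yao and Sun proved that the layer-wise Hessians of a randomly initialized 1-hidden-layer network of fixed width $m$ become block-diagonal as the number of classes $C$ grows. We show that this result does not extend to networks that have learned. For Gaussian inputs and arbitrary weights, we bound the relative off-diagonal mass of the output-layer Hessian from below in terms of the width and the uncertainty of the predictions, with no dependence on $C$. On any noisy task, a polynomial decay of this mass at fixed width forces a test loss of $\Omega(\log C)$. The smallest mass compatible with constant noise and constant loss is $\exp(-\Theta(\min\{m,\log C\}))$. We also give a training-set bound that holds for all weights simultaneously, and lower bounds for the hidden layer.

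## 1 Introduction

Hessians of neural networks (NNs) often look nearly block-diagonal, with one block per neuron. The observation goes back to Collobert (2004), and Dong et al. (2025) gave it a rigorous basis. They take a 1-hidden-layer ReLU network of fixed width, with Gaussian data and LeCun initialization. Under Cross-Entropy (CE) loss, the mean squared norm of an off-diagonal block, relative to a diagonal one, is $O(1/C^2)$ in the output layer and $O(1/C)$ in the hidden layer.

Their Appendix A proposes extending the theory to the entire course of training. This leads to the question we study:

> *Does a large number of classes still make the Hessian block-diagonal once the network predicts well?*

The answer matters for two reasons.

- **I.** Optimizers such as Adam-mini (Zhang et al., 2024) are motivated by the presence of this structure throughout training.
- **II.** Large vocabularies have been suggested as its source in large language models (LLMs), where the models of interest are trained.

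The answer is no. Our bounds hold for all weights of a given predictive quality, so they do not depend on the training algorithm. We prove the following.

- **Output layer.** The number of classes is replaced by the number of classes that the network hesitates between (Theorem 1). On a noisy task, the off-diagonal mass can vanish at fixed width only if the test loss diverges (Corollary 1).
- **Training set.** With $N$ samples in dimension $d$, the bound holds for data-dependent weights at the cost of a factor $C^{-O(d/N)}$, when $d/N$ is small (Theorem 2).
- **Sharpness.** The dependence on the number of competing classes is optimal, and width $\Theta(\log C)$ is necessary and sufficient to restore a polynomial decay (Theorem 3).
- **Hidden layer.** For well-conditioned first-layer weights, the off-diagonal blocks stop vanishing after a median gain of $8m$ nats over guessing. At bounded loss, every block-diagonal preconditioner leaves a condition number of at least $C^{2/m-o(1)}$ (Theorem 4).

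**Notations.** We write $|\cdot|$ for the Euclidean norm, $\sigma$ for ReLU, and $\operatorname{Ent}$ for Shannon entropy. Logarithms are natural. The letters $c,c'\in[C]$ index classes, and $i,j\in[m]$ index neurons. The letters $K$ and $\kappa$ denote positive constants, which may change from line to line and never depend on $C$.

## 2 Related works

**Hessian structure.** The closest work is Dong et al. (2025). Zhang (2026) reports numerically that the within-layer structure persists in training. Deng et al. (2026) prove diagonal dominance of expected gradient outer products as the width grows, also at initialization. Papyan (2020) studies the class structure of Hessian spectra. Jiang et al. (2023) study optimal features when $C$ greatly exceeds the feature dimension. We know of no earlier lower bound on off-diagonal blocks in terms of predictive quality.

**Log-concave posteriors.** Lemma 1 builds on known ideas. Its first part is a variant of the fact that the mean Bregman error of a log-concave posterior is at most the dimension (see Pereyra, 2019). Its second part uses the shrinking argument from online learning (Blum and Kalai, 1999; Foster et al., 2018), and a simple form of information concentration (see Bobkov and Madiman, 2011). Our contribution is to turn these tools into a sparsity theorem for the Hessian that is uniform in the weights and in $C$.

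## 3 Preliminaries and Intuitive Understanding

**Our settings.** Let $d\ge m$ and $C\ge2$. Let $W\in\mathbb R^{m\times d}$ be nonzero with rows $w_i$, and let $V\in\mathbb R^{C\times m}$ have rows $v_c$. Put
$$h=\sigma(Wx),\qquad \psi(h)=\log\Big(\frac1C\sum_c e^{v_c^\top h}\Big),\qquad p_c=\frac1C e^{v_c^\top h-\psi(h)}.$$
The test loss is $\ell=\mathbf E[-\log p_y]$. We use the Hessian expressions of Dong et al. (2025), in which ReLU is differentiated away from its kink:
$$H^v_{cc}=\mathbf E[p_c(1-p_c)hh^\top],\qquad H^v_{cc'}=-\mathbf E[p_cp_{c'}hh^\top]\quad(c\ne c'),$$
$$H^w_{ij}=\mathbf E[\theta_{ij}(h)xx^\top],\qquad \theta_{ij}(h)=\mathbf 1(h_i>0,\,h_j>0)\,\partial_i\partial_j\psi(h).$$
A hat means that $\mathbf E$ is replaced by the average over $N$ samples. If the weights are independent of the samples, with $V$ and $WW^\top$ fixed, then $\widehat H^v\to H^v$ for every ratio $d/N$.

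**Off-diagonal mass.** Define
$$\rho_c=\sum_{c'\ne c}\frac{\|H^v_{cc'}\|_F^2}{\|H^v_{cc}\|_F^2},\qquad \rho=\sum_c\frac{\operatorname{tr}H^v_{cc}}{\operatorname{tr}H^v}\,\rho_c .$$
The matrices $-H^v_{cc'}$, $c'\neq c$, are positive semidefinite and sum to $H^v_{cc}$. Hence
$$\frac1{C-1}\le\rho_c\le1. \tag{1}$$
For the same reason, some off-diagonal block has $\|H^v_{cc'}\|_F\ge\rho\|H^v_{cc}\|_F/\sqrt m$. The rate $O(1/C^2)$ per block at initialization corresponds to $\rho$ of order $1/C$.

**Uncertainty.** The output-layer Hessian weights each input by $|h|^2$. Let $Q$ be the data distribution reweighted by $|h|^2/\mathbf E|h|^2$. Let $T_k(x)$ be the set of the $k$ most probable classes, with ties broken by index. Define
$$S=\mathbf E_Q[\operatorname{Ent}(p)],\qquad \alpha_k=\mathbf E_Q\sum_{c\in T_k(x)}p_c(1-p_c),\qquad u=\alpha_C .$$
Thus $e^S$ is the perplexity of the predictions. If $x\sim Q$ and $c,c'$ are drawn independently from $p(x)$, then $u$ is the probability that $c\ne c'$. Likewise, $\alpha_k$ is the probability that $c\ne c'$ and $c'\in T_k(x)$.

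Write $J_{cc'}=\mathbf E_Q[p_cp_{c'}]$ and $D_c=\sum_{c'\ne c}J_{cc'}$, so that $\sum_cD_c=u$. A positive semidefinite $m\times m$ matrix $M$ satisfies $(\operatorname{tr}M)^2/m\le\|M\|_F^2\le(\operatorname{tr}M)^2$. Therefore
$$\frac{\bar\rho}m\le\rho\le m\bar\rho,\qquad\text{where }\bar\rho=\frac1u\sum_{c\ne c'}\frac{J_{cc'}^2}{D_c}. \tag{2}$$

> **Intuitive understanding.** At initialization, each class is confused with all others, so $J_{cc'}/D_c\approx1/C$. After learning, each input has only a few plausible classes. Averaging could still spread a row of $J$ over all columns, if different inputs gave a class different rivals. We show that, for Gaussian inputs, averaging multiplies the effective number of rivals by at most $e^{O(m)}$.

## 4 Main Results

We keep the data assumption of Dong et al. (2025) and drop their assumption on the weights.

**Assumption 1.** The inputs are i.i.d. $\mathcal N(0,I_d)$.

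A *task* is any conditional law of the label $y$ given $x$. It is *balanced* if $y$ is uniform on $[C]$. It has *noise $\varepsilon$* if $\mathbf P(y=c\mid x)\le1-\varepsilon$ for all $c$ and almost all $x$. Assumption 1 is in force throughout.

**Theorem 1 (Output layer).** *For all $W\neq0$ and $V$:*

*(a)* $\displaystyle \rho\ge\frac1m\big(m(2e)^m\,e^{S}\big)^{-1/u}$.

*(b) For every $k\in[C]$,*
$$\frac1k\Big(\frac{\alpha_k}{100}\Big)^{2m+8}\le\rho\le\frac{2m\,\alpha_1}{u}.$$

Part (a) puts the perplexity in place of $C$. Part (b) gives a characterization: for fixed $m$ and $u$ bounded away from zero, $\rho\to0$ if and only if $\alpha_1=\mathbf E_Q[p_{\max}(1-p_{\max})]\to0$.

**Corollary 1 (Loss versus structure).** *Suppose that $Q(y\notin T_1(x))\ge\varepsilon>0$, as holds for every network on a task with noise $\varepsilon$. Then*
$$\rho\ge\Big(\frac{\varepsilon}{400}\,e^{-24\ell/\varepsilon^2}\Big)^{2m+8}.$$
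*In particular, for fixed $m$, $\varepsilon$ and $a>0$, the bound $\rho\le C^{-a}$ implies $\ell=\Omega(\log C)$.*

Uniform guessing has loss $\log C$. So at fixed width, the rate at initialization is available on noisy tasks only to networks within a constant factor of that loss.

**Theorem 2 (Training set).** *There is an absolute constant $K$ with the following property. Fix $m$, $C$ and $\alpha\in(0,1]$, and let $d,N\to\infty$ with $d/N\to\gamma\in(0,\alpha^2/(Km)]$. With probability tending to one, all $W\ne0$, $V$ and $k$ with $\widehat\alpha_k\ge\alpha$ satisfy*
$$\widehat\rho\ge\frac{\kappa(m,\alpha)}{k}\,C^{-Km^2\gamma/\alpha^2}.$$

The event does not depend on the weights, so it covers every iterate of every algorithm. For fixed $k$ and $\alpha$, the bound rules out the rate $1/C$ when $\gamma$ is a small constant. It rules out any decay when $\gamma=O(1/\log C)$.

**Theorem 3 (Sharpness).**

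*(a) **Perplexity.** Let $m=4$, and let $k\ge2$ divide $C$. There are a balanced task with noise $1-1/k$ and a sequence of networks with $\ell,S\to\log k$, $\;u,\alpha_k\to1-1/k$, and $\rho\to1/(k-1)$.*

*(b) **Width.** Let $\rho^*(m,C)$ be the infimum of $\rho$ over all tasks with noise $1/2$ and all networks with $\ell\le80$. For all sufficiently large $m$ and $C$,*
$$\rho^*(m,C)=\exp\big(-\Theta(\min\{m,\log C\})\big).$$

*(c) **Noise.** For $m=5$ and every $C$, there are noiseless tasks and networks with $\ell$ and $S$ arbitrarily small and $\rho\le2/(C-1)$.*

*(d) **Sample size.** For $m=4$, fixed $C$ and large $N\le d$, there almost surely exist weights with $\widehat\alpha_1\ge1/5$ and $\widehat\rho\le5/(C-1)$.*

**Theorem 4 (Hidden layer).** *Consider a balanced task.*

*(a) Suppose that the eigenvalues of $WW^\top$ lie in $[1/\Lambda,\Lambda]$, and that $\mathbf P(p_y\ge e^s/C)\ge1/2$ for some $s\ge8m$. Then, on $N$ fresh samples,*
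$$\frac1d\sum_{i<j}\mathbf E\|\widehat H^w_{ij}\|_F^2\ge\kappa(m,\Lambda)\,s^2\,\frac{(d-m)^2}{dN}.$$

*(b) Suppose only that $\ell\le\ell_0$. There is $K=K(m,\ell_0)$ such that, for $C\ge K$,*
$$\sum_{i,j}w_i^\top H^w_{ij}w_j\le\frac{K\log^2C}{C^{2/m}}\sum_iw_i^\top H^w_{ii}w_i .$$
*Moreover, if $M$ is block-diagonal with one block per neuron and $M\preceq H^w\preceq\chi M$, then $\chi\ge C^{2/m}/(K\log^2C)$.*

At initialization, the left side of (a) has a limit of order $1/C$ as $d/N\to\gamma$ (Dong et al., 2025, Theorem 2). After learning, it is asymptotically at least $\kappa\gamma s^2$. If the entries of $V$ are bounded by $B$, then $0\preceq\widehat H^w_{ii}\preceq\frac{B^2}{N}\sum_nx_nx_n^\top$. The ratio to the diagonal blocks is then asymptotically at least $\kappa\gamma s^2/((1+\gamma)B^4)$.

## 5 Proof Sketch and Technical Challenges

**Challenges.** Trained weights have no known distribution or norm bound, so the law of large numbers over classes is unavailable. Counting dimensions is not enough either. By Theorem 3(d), four features allow every pair of classes to tie for first place on some input. The proof must use the input distribution.

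**Key observation.** The matrix $J$ is the joint law of two labels sampled from the network on the same input. Its normalized rows are therefore posterior predictive distributions. On each activation region, the posterior of the input given one label is log-concave.

**Our solutions.**

- **Step 1.** One sampled label predicts a second one almost as well as the input does, losing only $O(m)$ nats (Lemma 1).
- **Step 2.** Each class therefore has a short list of rivals that serves most inputs (Lemma 2).
- **Step 3.** Short lists force large off-diagonal blocks (Lemma 3).
- **Step 4.** The list length is polynomial in the inverse failure probability. This lets us afford a union bound over all weights, which gives Theorem 2.

Theorem 4(a) rests on a different fact. Vanishing off-diagonal blocks make $\psi$ additive over neurons, and an additive $\psi$ gains at most one nat per neuron on average.

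## 6 Proofs of the main theorems

Let $O\in\mathbb R^{d\times m}$ have orthonormal columns whose span contains the rows of $W$. Put $z=O^\top x\sim\mathcal N(0,I_m)$ and $a_i=O^\top w_i$, so that $h_i=\sigma(a_i^\top z)$. Up to a null set, $\mathbb R^m$ is the union of at most $2^m$ disjoint open convex cones on which $h$ is linear in $z$. We call them *regions*.

### 6.1 Proof of Theorem 1 and Corollary 1

**Lemma 1.** *Let $\pi$ be a log-concave density on $\mathbb R^m$. Let $p_c(z)=e^{b_c^\top z-\varphi(z)}$, where $\varphi(z)=\log\sum_ce^{b_c^\top z}$. Draw $z\sim\pi$, and then draw $c,c'$ independently from $p(z)$. Let $P(c'|c)$ be the conditional law of $c'$ given $c$. Then:*

*(i)* $\mathbf E\log\big(p_{c'}(z)/P(c'|c)\big)\le m$.

*(ii) For $t\in(0,1)$, we have $P(c'|c)\ge30^{-m}t^{m+2}p_{c'}(z)$ with probability at least $1-2t$.*

*Proof.* The density $f_c\propto\pi p_c$ of $z$ given $c$ is log-concave. Let $\bar z_c$ be its mean, and put
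$$A=\log p_{c'}(z)-\int f_c\log p_{c'}=b_{c'}^\top(z-\bar z_c)-\varphi(z)+\int f_c\varphi .$$
Since $\mathbf E[b_{c'}\mid z,c]=\nabla\varphi(z)$, we have $\mathbf E[A\mid c]=\mathbf E[\nabla\varphi(z)^\top(z-\bar z_c)\mid c]$. We claim that this is at most $m$.

Condition on $c$, and write $f_c=e^{-U-\varphi}$ with $U$ convex. For $s\in(0,1)$, let $z_s=(1-s)z+s\bar z_c$. A change of variables gives $\mathbf E[f_c(z_s)/f_c(z)]\le(1-s)^{-m}$. Convexity of $U$ gives
$$\log\frac{f_c(z_s)}{f_c(z)}\ge s\big(U(z)-U(\bar z_c)\big)+\varphi(z)-\varphi(z_s),$$
and the first term has nonnegative mean. By Jensen's inequality,
$$\mathbf E[\varphi(z)-\varphi(z_s)]\le-m\log(1-s).$$
Divide by $s$ and let $s\to0$. Since $\varphi$ is Lipschitz, dominated convergence proves the claim.

Jensen's inequality also gives $P(c'|c)=\int f_cp_{c'}\ge p_{c'}(z)e^{-A}$, which proves (i). It follows that $\mathbf Ee^{-A}\le\mathbf E[P(c'|c)/p_{c'}(z)]=1$. Hence $\mathbf E\max(A,0)\le m+1$, and
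$$\mathbf P(tA>2m)\le t. \tag{3}$$

Now write $f=f_c$ and $g=p_{c'}$. Both are log-concave, and $f^t\ge f\,\|f\|_\infty^{t-1}$. Therefore
$$
\begin{aligned}
P(c'|c)&=t^m\int(fg)\big((1-t)z+t\zeta\big)\,d\zeta\\
&\ge t^m\Big(\frac{f(z)g(z)}{\|f\|_\infty}\Big)^{1-t}\int fg^t
\;\ge\; t^m\,\frac{f(z)}{\|f\|_\infty}\,g(z)\,e^{-tA}.
\end{aligned}\tag{4}
$$
Integrate $\sqrt{f(\zeta_0)f(\zeta)}\le f((\zeta_0+\zeta)/2)$ over $\zeta$, and take the supremum over $\zeta_0$. This gives $\mathbf E\sqrt{\|f\|_\infty/f(z)}\le2^m$. So $f(z)/\|f\|_\infty\ge4^{-m}t^2$ with probability at least $1-t$. Together with (3), (4) and $4e^2<30$, this proves (ii). ∎

A set $\mathcal L\subset[C]^2$ has *length at most $n$* if, for each $c$, it contains at most $n$ pairs $(c,c')$.

**Lemma 2.** *Draw $x\sim\mathcal N(0,I_d)$, and then draw $c,c'$ independently from $p(x)$. For all $W,V,k$ and $\delta\in(0,1)$, there is a set $\mathcal L$ of length at most $k(180/\delta)^{m+3}$ such that*
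$$\mathbf P\big(c'\in T_k(x),\ (c,c')\notin\mathcal L\big)\le\delta. \tag{5}$$

*Proof.* Let $t=\delta/3$. For each region $R$, apply Lemma 1 to the Gaussian density conditioned on $R$, and call the resulting conditional law $P_R$. Put $(c,c')$ in $\mathcal L$ if $P_R(c'|c)\ge30^{-m}t^{m+3}/k$ for some $R$. The length is at most $k\,60^mt^{-m-3}\le k(180/\delta)^{m+3}$.

The event in (5) implies either that the inequality in Lemma 1(ii) fails, or that $c'\in T_k(x)$ and $p_{c'}<t/k$. These events have probabilities at most $2t$ and $t$. ∎

**Lemma 3.** *If $\mathcal L$ has length at most $n$ and $\sum_{(c,c')\in\mathcal L,\,c\ne c'}J_{cc'}\ge\alpha/2$, then $\rho\ge\alpha^2/(4mn)$. The same holds with hats.*

*Proof.* By Cauchy–Schwarz and (2),
$$\frac{\alpha^2}4\le\Big(\sum_{c\ne c'}\frac{J_{cc'}^2}{D_c}\Big)\Big(\sum_{(c,c')\in\mathcal L}D_c\Big)\le u\bar\rho\cdot nu\le mn\rho.\qquad∎$$

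**Proof of Theorem 1(a).** On each region, $|h|^2$ is a sum of at most $m$ squares of positive linear functions, and each square is log-concave. So the law of $z$ under $Q$ is a mixture of at most $m2^m$ log-concave laws, each supported on one region. Let $I$ be the index of the component. Applying Lemma 1(i) to each component gives
$$\operatorname{Ent}(c'|c)\le\operatorname{Ent}(I)+\operatorname{Ent}(c'|c,I)\le\log(m2^m)+S+m.$$
Let $E$ be the conditional entropy of $c'$ given $c$, after conditioning on the event $c\ne c'$. Since conditioning reduces entropy, $uE\le\operatorname{Ent}(c'|c)$. By Jensen's inequality, $\bar\rho=\mathbf E_Q[J_{cc'}/D_c\mid c\ne c']\ge e^{-E}$. Now use (2). ∎

**Proof of Theorem 1(b).** Since $\mathbf Eh_i^4=6(\mathbf Eh_i^2)^2$, Minkowski's inequality gives $\mathbf E|h|^4\le6(\mathbf E|h|^2)^2$. So every event $\mathcal B$ satisfies
$$Q(\mathcal B)\le\sqrt{6\,\mathbf P(\mathcal B)}. \tag{6}$$
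Apply Lemma 2 with $\delta=\alpha_k^2/24$. By (6), the off-diagonal pairs of $\mathcal L$ have $J$-mass at least $\alpha_k/2$. Lemma 3 gives
$$\rho\ge\frac{\alpha_k^{2m+8}}{4m\cdot4320^{m+3}\,k}\ge\frac1k\Big(\frac{\alpha_k}{100}\Big)^{2m+8}.$$

For the upper bound, Cauchy–Schwarz gives $J_{cc'}^2\le D_c\,\mathbf E_Q[p_cp_{c'}^2/(1-p_c)]$. Hence
$$u\bar\rho\le\mathbf E_Q\sum_cp_c\max_{c'\ne c}p_{c'}\le2\,\mathbf E_Q[p_{\max}(1-p_{\max})]=2\alpha_1.$$
Now use (2). ∎

**Proof of Corollary 1.** Let $L=24\ell/\varepsilon^2$. By Markov's inequality and (6), $Q(p_y<e^{-L})\le\varepsilon/2$. So with $Q$-probability at least $\varepsilon/2$, we have both $y\notin T_1(x)$ and $p_y\ge e^{-L}$. On this event, $p_{\max}$ and $1-p_{\max}$ are both at least $e^{-L}$, and one of them is at least $1/2$. Therefore
$$\alpha_1\ge\frac\varepsilon4e^{-24\ell/\varepsilon^2}. \tag{7}$$
Apply Theorem 1(b) with $k=1$. ∎

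### 6.2 Proof of Theorem 2

Set $\eta=(\alpha/1024)^2$, $\beta=\eta/2$ and $\lambda=m\gamma/\beta$. Take $K=2^{25}$, so that $\lambda\le1/2$ and $\gamma\le\eta/4$.

**Step 1: few samples carry little weight.** We show that, with probability tending to one, for all $W$ and all $b\in[0,1]^N$ with $\sum_nb_n\le\eta N$,
$$\sum_nb_n|h(x_n)|^2\le\frac\alpha2\sum_n|h(x_n)|^2. \tag{8}$$

A $d\times n$ standard Gaussian matrix has operator norm at most $\sqrt d+\sqrt n+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t^2=3\eta N\log(e/\eta)$, and use a union bound over all sets of $\lceil\eta N\rceil$ samples. With probability tending to one, the left side of (8) is at most
$$16\eta\log(e/\eta)\,N\|W\|_F^2\le32\sqrt\eta\,N\|W\|_F^2 .$$

Next, symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbf E\sup_{|w|=1}\Big[\frac1{\sqrt{2\pi}}-\frac1N\sum_n\sigma(w^\top x_n)\Big]\le2\sqrt{d/N}.$$
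The supremum is an $N^{-1/2}$-Lipschitz function of the Gaussian data, so it concentrates. With probability tending to one, $\frac1N\sum_n\sigma(w^\top x_n)\ge|w|/4$ for all $w$. Then $\sum_n|h(x_n)|^2\ge N\|W\|_F^2/16$. Since $512\sqrt\eta=\alpha/2$, (8) follows.

**Step 2: counting the failure events.** Attach to each $x_n$ two independent vectors $G_n,G_n'$ of $C$ i.i.d. standard Gumbel variables. Write $\xi_n=(x_n,G_n,G_n')$. For any weights, the indices of the largest coordinates of $Vh+G$ and $Vh+G'$ are independent draws $c,c'$ from $p(x)$. So the event in (5) is a set $\mathcal B(W,V,k,\mathcal L)$ of points $\xi$.

Fix $k$, $\mathcal L$ and $\xi$. Whether $\xi\in\mathcal B$ is determined by the signs of the $w_i^\top x$ and of
$$\sum_{i\in I}(v_{ai}-v_{a'i})\,w_i^\top x+\tau,\qquad I\subset[m],\quad a,a'\in[C],\quad\tau\in\{0,\ G_a-G_{a'},\ G'_a-G'_{a'}\}.$$
These are at most $n_0=2^{m+2}C^2$ polynomials of degree at most two in the $q=m(d+C)$ weights.

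Any $n\ge q$ such polynomials have at most $(16en/q)^q$ sign patterns in $\{-,0,+\}^n$ (Warren, 1968; Goldberg and Jerrum, 1995). So, for an integer $L\geq1$, the sets $\mathcal B$ cut out at most
$$\Pi=C\,2^{C^2}(16en_0LN/q)^q$$
subsets of any $LN$ points.

**Step 3: a uniform bound.** Let $\mathcal F$ be the event that some $\mathcal B$ with $\mathbf P(\mathcal B)\le1/L$ contains at least $\beta N$ of $\xi_1,\dots,\xi_N$. We bound $\mathbf P(\mathcal F)$ by the large ghost sample argument of Komlós, Pach and Woeginger (1992).

Draw $(L-1)N$ further points. Given $\mathcal F$, a witness $\mathcal B$ contains at most $2N$ of them with probability at least $1/2$. It then contains at most $3N$ points in total.

Now permute all $LN$ points at random. If $\beta L\ge3e$, a fixed subset of at most $3N$ points occupies at least $\beta N$ of the first $N$ places with probability at most
$$\binom N{\lceil\beta N\rceil}\Big(\frac3L\Big)^{\lceil\beta N\rceil}\le\Big(\frac{3e}{\beta L}\Big)^{\beta N}.$$
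Hence $\mathbf P(\mathcal F)\le2\Pi\,(3e/(\beta L))^{\beta N}$. Since $q/N\to\lambda\beta$ and $\lambda\log(1/\lambda)\le1$,
$$
\begin{aligned}
\limsup\frac{\log\mathbf P(\mathcal F)}{\beta N}&\le\lambda\log\frac{16en_0L}{\lambda\beta}+\log\frac{3e}{\beta L}\\
&\le2\lambda\log C+K_1-\tfrac12\log L,
\end{aligned}
$$
for some $K_1=K_1(m,\alpha)\ge\log(3e/\beta)$. Choose $L=\lceil e^{2K_1+2}C^{4\lambda}\rceil$. Then $\mathbf P(\mathcal F)\to0$.

**Step 4: conclusion.** Put $b_n(\mathcal B)=\mathbf P(\xi_n\in\mathcal B\mid x_n)$. Suppose that the inputs admit some $\mathcal B$ with $\mathbf P(\mathcal B)\le1/L$ and $\sum_nb_n(\mathcal B)>\eta N$. By Chebyshev's inequality, $\mathcal F$ then has conditional probability at least $1/2$ for large $N$. So, with probability tending to one, no such $\mathcal B$ exists.

Given $W,V,k$ with $\widehat\alpha_k\ge\alpha$, take $\mathcal L$ from Lemma 2 with $\delta=1/L$. By (8), the off-diagonal pairs of $\mathcal L$ have $\widehat J$-mass at least $\alpha/2$. Lemma 3 gives
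$$\widehat\rho\ge\frac{\alpha^2}{4mk(180L)^{m+3}}\ge\frac{\kappa(m,\alpha)}k\,C^{-4\lambda(m+3)}.$$
Finally, $4\lambda(m+3)\le32m^2\gamma/\eta=Km^2\gamma/\alpha^2$. ∎

### 6.3 Proof of Theorem 3

In (a) and (b), $z$ denotes the first $r$ coordinates of $x$, and the hidden layer is $h=(\sigma(z),\sigma(-z))$. It has width $2r$, satisfies $|h|=|z|$, and realizes all logits that are linear in $z$.

**(a)** Take $r=2$ and $C/k$ equally spaced unit vectors. Assign $k$ classes to each vector $\omega$, all with logit $t\,\omega^\top z$. Let $y$ be uniform on the $k$ classes with the largest logit.

As $t\to\infty$, $p(x)$ tends to this uniform distribution. In the limit, each block row has $k-1$ nonzero off-diagonal blocks, each equal to $-H^v_{cc}/(k-1)$. The claims follow by dominated convergence.

**(b)** Corollary 1 and (1) give $\rho^*\ge\max\{e^{-Km},1/C\}$. For the upper bound, we use the low-temperature random energy model (Derrida, 1981). First let
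$$r=\lceil50\log C\rceil,\qquad m=2r,\qquad b=\sqrt{\log C}.$$
Take the logits $12b\,Gz/\sqrt r$, where $G\in\mathbb R^{C\times r}$ has i.i.d. standard Gaussian entries. Let $y$ be uniform on $T_2(x)$. This task has noise $1/2$.

*The loss.* Write the logits as $\beta g$, where $\beta=12b|z|/\sqrt r$ and $g=Gz/|z|\sim\mathcal N(0,I_C)$ is independent of $z$. Order the coordinates as $g_{(1)}\ge g_{(2)}\ge\cdots$. Let $\bar\Phi$ be the Gaussian tail function. Then $U_n=\bar\Phi(g_{(n)})$ are increasing uniform order statistics.

By Gaussian, binomial and chi-square tail bounds, the event
$$\mathcal A=\{b\le g_{(2)}\le g_{(1)}\le2b,\quad6b\le\beta\le24b\}$$
has probability $1-C^{-\Omega(1)}$. The derivative of $-\log\bar\Phi$ is increasing, and lies in $[s,s+1]$ at every $s\ge0$. So on $\mathcal A$,
$$\beta(g_{(1)}-g_{(n)})\ge2\log\frac{U_n}{U_1},\qquad\beta(g_{(1)}-g_{(2)})\le24\log\frac{U_2}{U_1}.$$
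It follows that, on $\mathcal A$,
$$-\log p_y\le24\log\frac{U_2}{U_1}+\log\sum_n\Big(\frac{U_1}{U_n}\Big)^2 .$$
For $n\ge2$, $U_1/U_n$ has the $\mathrm{Beta}(1,n-1)$ law, with second moment $2/(n(n+1))$. So the right side, which is nonnegative, has mean at most $24+\log2$.

Also, $-\log p_y\le\log C+2\beta\max_c|g_c|$ always holds, and this bound has $L^2$ norm $O(\log C)$. The complement of $\mathcal A$ therefore contributes $o(1)$. Thus $\mathbf E_G\,\ell\le26$ for large $C$.

*The off-diagonal blocks.* With $z'$ an independent copy of $z$,
$$J_{cc'}^2=r^{-2}\,\mathbf E_{z,z'}\big[|z|^2|z'|^2\,(p_cp_{c'})(z)\,(p_cp_{c'})(z')\big].$$
Fix $z,z'$, and let $\tau$ be the cosine of their angle. The corresponding vectors $g,g'$ are $\tau$-correlated standard Gaussians. Gaussian hypercontractivity (Nelson, 1973) states that
$$\mathbf E[F(g)F'(g')]\le\|F\|_{1+|\tau|}\|F'\|_{1+|\tau|}.$$
For $c\ne c'$, the function $p_cp_{c'}$ of $g$ takes values in $[0,1]$. By symmetry, its mean is at most $1/n$, where $n=C(C-1)$. So each norm above is at most $n^{|\tau|-1}$.

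The cosine $\tau$ is independent of $|z|$ and $|z'|$, and satisfies $\mathbf Ee^{s\tau}\le e^{s^2/(2r)}$. Therefore
$$\mathbf E_G\sum_{c\ne c'}J_{cc'}^2\le2C^{-2}\,\mathbf E\,C^{4|\tau|}\le4C^{-2}e^{8\log^2C/r}\le4C^{-1.84}.$$

By Markov's inequality, some $G$ has both $\ell\le78$ and $\sum_{c\ne c'}J_{cc'}^2\le12C^{-1.84}$. For this $G$, (7) gives $u\ge\alpha_1\ge\kappa$ with $\kappa$ absolute. By (1), the rows with $D_c\le C^{-1.4}$ contribute at most $C^{-0.4}/u$ to $\rho$. The other rows contribute at most $12mC^{-0.44}/u$. So $\rho\le C^{-1/3}$ for large $C$.

*General $m$ and $C$.* Apply this construction with $C_0=\min\{C,\lfloor e^{m/110}\rfloor\}$ classes. It uses at most $m$ neurons. Add zero neurons, and give each of the other classes the weight vector $-t(1,\dots,1)$. As $t\to\infty$, $\ell$ and $\rho$ converge to their values before padding. Hence $\rho^*(m,C)\le C_0^{-1/3}$.

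**(c)** For $s>0$, use the five neurons $\sigma(\pm x_1-sx_3)$, $\sigma(\pm x_2-sx_3)$ and $\sigma(x_3)$. Define $\phi\in\mathbb R^2$ by $\phi_i=\sigma(x_i-sx_3)-\sigma(-x_i-sx_3)$. Up to a null set, $\phi=0$ exactly on the cone $R_s=\{|x_1|,|x_2|\le sx_3\}$.

Take the logits $t\,\omega_c^\top\phi$, where the $\omega_c$ are equally spaced unit vectors. After a generic rotation of these vectors, the top class is almost surely unique outside $R_s$. Let $y$ be the top class.

As $t\to\infty$, the prediction becomes a point mass outside $R_s$. On $R_s$ it is uniform, and $h\ne0$ almost surely. So $\rho\to1/(C-1)$, $\ell\to\mathbf P(R_s)\log C$ and $S\to Q(R_s)\log C$. The last two limits tend to zero with $s$, by (6).

**(d)** We use the moment curve, as in the construction of neighborly polytopes (Gale, 1963). Let $v_c=t(c,-c^2,c^3,-c^4)$. For classes $a\ne b$, let
$$h_{ab}=\big(2ab(a+b),\ a^2+4ab+b^2,\ 2(a+b),\ 1\big).$$
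This vector has positive entries, and $v_c^\top h_{ab}=t\,[a^2b^2-(c-a)^2(c-b)^2]$.

Distribute the samples as evenly as possible among the pairs $\{a,b\}$. The inputs are almost surely linearly independent, so some $W$ maps each sample to its vector $h_{ab}/|h_{ab}|$. As $t\to\infty$, each prediction becomes uniform on its pair. In the limit, $\widehat\alpha_1=1/4$, and all off-diagonal $\widehat J_{cc'}$ agree up to a factor $1+o(1)$. By (2), $\widehat\rho\le(4+o(1))/(C-1)$. ∎

### 6.4 Proof of Theorem 4

**(a)** Let $e_i$ be the standard basis vectors, and put $\Delta(h)=\psi(h)-\sum_i\psi(h_ie_i)$. Let $U_i(c)$ be the fraction of classes $c'$ with $v_{c'i}\ge v_{ci}$. Since $h_i\ge0$, we have $\psi(h_ie_i)\ge v_{ci}h_i+\log U_i(c)$ for every $c$. Hence
$$\log(Cp_y)\le\sum_i\log\frac1{U_i(y)}-\Delta(h).$$
As $y$ is uniform, $\mathbf P(U_i(y)\le t)\le t$, so each term of the sum has mean at most one. The sum therefore exceeds $s/2$ with probability at most $2m/s\le1/4$. Thus $\mathbf P(|\Delta(h)|\ge s/2)\ge1/4$.

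For $R=\sqrt{8m\Lambda}$, we have $\mathbf P(|h|>R)\le1/8$. Consequently,
$$\mathbf E\big[|\Delta(h)|\,\mathbf 1(h\in[0,R]^m)\big]\ge s/16. \tag{9}$$

Write $h_{<i}=\sum_{l<i}h_le_l$. Evaluating the integrals and telescoping, first in $i$ and then in $j$, shows that
$$\Delta(h)=\sum_{i<j}\int_0^{h_j}\!\!\int_0^{h_i}\theta_{ij}(h_{<i}+ae_i+be_j)\,da\,db. \tag{10}$$

Let $\nu$ be the $m$-fold product of $\delta_0+\mathrm{Leb}_{(0,R]}$. On $[0,R]^m$, the law of $h$ has a density with respect to $\nu$. It is obtained by integrating the $\mathcal N(0,WW^\top)$ density over $(-\infty,0]$ in each coordinate where $h_i=0$. This density lies between two positive constants depending only on $m$ and $\Lambda$.

Take absolute values in (10), extend both integrals to $(0,R]$, and integrate against $\nu$. This gives
$$\int|\Delta|\,d\nu\le(1+R)^m\sum_{i<j}\int|\theta_{ij}|\,d\nu.$$
With (9), the density bounds and Cauchy–Schwarz, we obtain $\sum_{i<j}\mathbf E\theta_{ij}^2\ge\kappa(m,\Lambda)s^2$.

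Finally, $|x|^2\ge|x-Oz|^2$, and the latter is a $\chi^2_{d-m}$ variable independent of $h$. So
$$\mathbf E\|\widehat H^w_{ij}\|_F^2=\frac1N\mathbf E[\theta_{ij}^2|x|^4]+\frac{N-1}N\|H^w_{ij}\|_F^2\ge\frac{(d-m)^2}N\,\mathbf E\theta_{ij}^2 .$$

**(b)** We have $w_i^\top H^w_{ij}w_j=\mathbf E[h_ih_j\theta_{ij}]$. For $c\sim p$, the probability that $-\log p_c>\log C+t$ is at most $e^{-t}$. Hence
$$\sum_{i,j}w_i^\top H^w_{ij}w_j=\mathbf E\operatorname{Var}_{c\sim p}(\log p_c)\le(\log C+2)^2. \tag{11}$$
Put $\Gamma=\mathbf E\sum_ih_i^2\theta_{ii}$. It remains to show that $\Gamma\ge\kappa(m,\ell_0)C^{2/m}$.

Set
$$\delta=\frac1{40m},\qquad\tau=\frac{e^{-\ell_0}}2,\qquad s=10\sqrt m\Big(\frac8{\tau^2C}\Big)^{1/m}.$$
For large $C$, we have $s\sqrt m\le\delta$. Tile $\mathbb R^m$ by cubes of side $s$. Call a cube *good* if it contains a point with $|z|\le4\sqrt m$ and $|a_i^\top z|\ge2\delta|a_i|$ for all $i$. The good cubes have total probability at least $7/8$, and there are at most $(10\sqrt m/s)^m=\tau^2C/8$ of them.

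Throughout a good cube, $|a_i^\top z|\ge\delta|a_i|$. So the activation pattern is constant there, and
$$4\sum_c|\nabla_z\sqrt{p_c}|^2=\sum_{i,j}\theta_{ij}\,a_i^\top a_j\le m\sum_i\theta_{ii}|a_i|^2\le\frac m{\delta^2}\sum_ih_i^2\theta_{ii}.$$

Let $q_c$ be the Gaussian average of $\sqrt{p_c}$ over the cube containing $z$. The uniform measure on a cube has Poincaré constant $s^2/\pi^2$, and the Gaussian density varies by a factor of at most two on a good cube. Therefore
$$\mathbf E\Big[\mathbf 1(\text{good})\sum_c(\sqrt{p_c}-q_c)^2\Big]\le\frac{ms^2}{4\delta^2}\,\Gamma. \tag{12}$$

On each cube, $\sum_cq_c^2\le1$. So at most $C/8$ classes have $q_c\ge\tau$ on some good cube, and $y$ is one of them with probability at most $1/8$. By Markov's inequality, $\sqrt{p_y}\ge2\tau$ with probability at least $1/2$.

Thus, with probability at least $1/4$, the cube is good and $\sqrt{p_y}-q_y\ge\tau$. The left side of (12) is then at least $\tau^2/4$, so
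$$\Gamma\ge\frac{\delta^2\tau^2}{ms^2}=\kappa(m,\ell_0)\,C^{2/m}.$$

For the last assertion, $M\preceq H^w\preceq\chi M$ gives
$$\Gamma\le\chi\sum_iw_i^\top M_{ii}w_i\le\chi\sum_{i,j}w_i^\top H^w_{ij}w_j,$$
and (11) finishes the proof. ∎

## 7 Conclusions

At fixed width, the large-$C$ theory of Dong et al. (2025) cannot be carried through successful training on noisy tasks. The output-layer structure is governed by the uncertainty of the predictions and by the width. A polynomial decay at bounded loss requires width $\Omega(\log C)$, and that width is enough for some tasks.

Our constants are exponential in $m$, as Theorem 3(b) shows they must be for the output layer. The bounds are therefore asymptotic, and they do not conflict with experiments at moderate $C$. Nor do they exclude block-diagonal structure in LLMs, whose widths far exceed $\log C$. Within the Gaussian model, they show that an explanation of this structure must involve the width as well as the vocabulary size.

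Two questions remain open. The first is whether $\alpha_k$ can be replaced by $\alpha_k/u$ in the lower bound of Theorem 1(b), which would cover very confident networks. The second is the true exponent in Theorem 2 for intermediate $\gamma$.
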